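# RETURNS OF THE HUBER CONTINUATION PATH IN BOUND CONSTRAINED QUADRATIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huber continuation for strictly convex quadratic programming with unit bounds follows the solution of the problem with Hessian $Q+\gamma I$ as $\gamma$ decreases. This path is not piecewise linear, and it may come back to a sign vector (active set) that it has left. The largest number of returns to one sign vector is studied for $m\ge2$ variables and condition number at most $\kappa$. It is zero exactly when $\kappa\le(\sqrt m+1)/(\sqrt m-1)$, and otherwise it is of order $m\min\{m,(\sqrt\kappa-1)^2/\sqrt\kappa\}$. When $\kappa\to\infty$ and $\kappa=o(m^2)$, it is asymptotic to $c_*m\sqrt\kappa/4$, where $c_*\approx0.90$ is defined by a differential equation. The lower bounds are attained at the optimal sign vector of nondegenerate problems, where each return is a gap in the set of parameters for which the stopping test succeeds.

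**Key words.** bound constrained quadratic programming, Huber's M-estimator, continuation, Tikhonov regularization, Chebyshev polynomials, Krylov subspaces

**AMS subject classifications.** 90C20, 90C31, 65F10, 30C15

## 1. Introduction.

We study the family of quadratic programs

[PBCQP]
$$\min_y\ -d^Ty+\tfrac12y^T(Q+\gamma I)y\qquad\text{subject to}\quad-\mathbf 1\le y\le\mathbf 1,$$

where $Q$ is symmetric positive definite of order $m$ and $\gamma\ge0$. The solution is denoted by $y_\gamma$, and the member with $\gamma=0$ is called [BCQP].

Madsen, Nielsen, and Pınar [10] arrive at this family by smoothing the dual of [BCQP] with Huber's function. They solve [BCQP] by following the path for decreasing $\gamma$. Their algorithm works with the residual $r_\gamma=Qy_\gamma-d$ and the *sign vector*

$$s_{\gamma i}=\begin{cases}\operatorname{sign}r_{\gamma i}&\text{if }|r_{\gamma i}|>\gamma,\\0&\text{otherwise.}\end{cases}\tag{1.1}$$

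They prove that $s_\gamma$ is constant for small $\gamma>0$, using the fact that a rational function oscillates only finitely often. From $s_\gamma$ they extrapolate a candidate solution and test it for optimality.

On a piecewise linear path, each sign vector occupies an interval. The present path behaves differently. Take

$$Q=\begin{pmatrix}100&12\\12&2\end{pmatrix},\qquad d=\begin{pmatrix}105\\13\end{pmatrix}.$$

The unconstrained minimizer has components $1-(\gamma-1)(\gamma-2)/p(\gamma)$ and $(13\gamma+40)/p(\gamma)$, where $p(\gamma)=\gamma^2+102\gamma+56$. Hence the optimal sign vector $s_0=0$ occurs on $(0,1]$ and on $[2,\infty)$, but not in between. The stopping test succeeds at $\gamma=3$ and fails at $\gamma=3/2$.

We ask how often this can happen. Let $\Gamma_s=\{\gamma>0:s_\gamma=s\}$. If $\Gamma_s$ has $R+1$ connected components, we say that the path *returns* $R$ times to $s$. For $m\ge2$ and $\kappa>1$, let $R(m,\kappa)$ be the largest number of returns to one sign vector, over all problems with $m$ variables and $\operatorname{cond}Q\le\kappa$. A count of polynomial degrees gives $R(m,\kappa)\le m^2$. The true answer depends on $\kappa$, through the quantities that govern the conjugate gradient method. Our results are the following.

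P1. Returns are possible if and only if $\kappa>(\sqrt m+1)/(\sqrt m-1)$. In that case $R(m,\kappa)$ lies between two absolute constant multiples of $m\min\{m,(\sqrt\kappa-1)^2/\sqrt\kappa\}$ (Theorem 4.1).

P2. If $\kappa\to\infty$ and $\kappa=o(m^2)$, then $R(m,\kappa)\sim c_*m\sqrt\kappa/4$. The constant $c_*$ is defined by (3.4) (Theorem 4.2).

P3. For a single optimality condition of a fixed sign vector, the largest number of positive parameters at which it is tight, counted from a feasible point upward, is given exactly by a Chebyshev polynomial (Theorem 2.1 and Corollary 4.1).

The upper bounds need no nondegeneracy assumption. The lower bounds in P1 and P2 are attained by nondegenerate problems with $s=s_0$.

Earlier work on the complexity of solution paths mostly treats the piecewise linear case. Gärtner, Jaggi, and Maria [6] and Mairal and Yu [11] construct paths with exponentially many pieces. The absence of returns is used in [11], and it is proved for quadratically regularized linear programs by González-Sanz, Nutz, and Riveros Valdevenito [7, Lemma 3.3]. Karasuyama and Takeuchi [9] trace a piecewise rational path numerically. Zhang and McDonald [12] bound the sign changes of ridge coefficients in structured models. We know of no earlier bound on returns that improves on the degree count, and of no earlier lower bound.

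Several of our tools come from other subjects. Borwein, Erdélyi, and Kós [2] use Chebyshev polynomials to bound multiplicities of zeros. Demuth, Hanauska, Hansmann, and Katriel [5] count eigenvalues by applying Jensen's inequality to a perturbation determinant; we apply that method to a product over all the variables. Lemma 3.2 uses weights in the manner of Agmon [1] and is related to the decay estimates of Demko, Moss, and Smith [4]. The example in section 4.2 adapts the worst case for conjugate gradients [8].

Section 2 reduces the question to a count of zeros and treats a single condition. Section 3 proves the upper bounds, and section 4 constructs problems that attain them. Section 5 contains a summary.

## 2. Slack functions and their zeros.

Throughout, $\|\cdot\|$ is the Euclidean norm, zeros are counted with multiplicity, and $T_k$ is the Chebyshev polynomial of degree $k$. We write

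$$\xi=\frac{\kappa+1}{\kappa-1}=\cosh\theta\quad(\theta>0),\qquad\rho=\frac{(\sqrt\kappa-1)^2}{\sqrt\kappa}=\frac4{e^{2\theta}-1}.$$

### 2.1. The branch of a sign vector.

Fix $s\in\{-1,0,1\}^m$, and let $F=\{i:s_i=0\}$ and $B=\{i:s_i\ne0\}$. The *branch* of $s$ is the pair $y(\gamma),\mu(\gamma)$ determined by

$$y_B=-s_B,\qquad\mu=d-(Q+\gamma I)y,\qquad\mu_F=0.$$

Let $Q_F$ be the principal submatrix of $Q$ on $F$. Put $M=Q_F^{-1}$, $G=Q_{BF}M$, and $v=y_F(0)$. Then

$$y_F(\gamma)=(I+\gamma M)^{-1}v,\qquad\mu_B(\gamma)=\mu_B(0)+\gamma\,(Gy_F(\gamma)-y_B).\tag{2.1}$$

In particular, $\|y(\gamma)\|$ is nonincreasing. The *slacks* of $s$ are the at most $2m$ rational functions

$$g_{i,\sigma}=1-\sigma y_i\quad(i\in F,\ \sigma=\pm1),\qquad g_{i,\sigma}=\sigma\mu_i\quad(i\in B,\ \sigma=-s_i).$$

We call them *free* and *bound* slacks, respectively. By the optimality conditions and (1.1), $s_\gamma=s$ if and only if the free slacks are nonnegative and the bound slacks are positive at $\gamma$. As $\gamma\to\infty$, free slacks tend to $1$ and bound slacks tend to $-\infty$. Thus no slack vanishes identically.

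The candidate extrapolated from $s=s_\gamma$ in [10, Theorem 2.2 and section 3.2] is $y(0)$. In exact arithmetic, the stopping test succeeds precisely when $y(0)=y_0$. Suppose [BCQP] is nondegenerate, that is, $r_{0i}\ne0$ whenever $|y_{0i}|=1$. Then $y(0)=y_0$ holds only for $s=s_0$, so the test succeeds exactly on $\Gamma_{s_0}$.

Multiplying $Q$ and $d$ by a positive number only rescales $\gamma$. Replacing $Q$ by $Q+\gamma_0I$ translates the branch by $\gamma_0$; we call this a *shift*. We say that the branch is *normalized* if

$$I\preceq Q\preceq\kappa I,\qquad\|v\|^2+|B|=\|y(0)\|^2\le m.\tag{2.2}$$

After a shift by $\gamma_0\ge0$ and a rescaling, a normalized branch is again normalized, with $(\kappa+\gamma_0)/(1+\gamma_0)$ in place of $\kappa$. For a normalized branch, $n_g$ denotes the number of zeros of the slack $g$ in $[0,\infty)$.

LEMMA 2.1. *Suppose the path returns $R\ge1$ times to $s$. Then there is $\gamma_0\in\Gamma_s$ such that $R\le\sum_g\lfloor n_g/2\rfloor$ for the normalized branch obtained by shifting by $\gamma_0$ and rescaling.*

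*Proof.* Choose $\gamma_0<\gamma_1<\dots<\gamma_{2R}$ so that exactly the points of even index lie in $\Gamma_s$. Assign to each of the other $R$ points a slack whose condition fails there.

Suppose $g$ is assigned $k$ times. For small $\epsilon>0$, the function $g+\epsilon$ (if $g$ is free) or $g-\epsilon$ (if $g$ is bound) changes sign at least $2k$ times in $[\gamma_0,\gamma_{2R}]$. By Hurwitz's theorem, $g$ has at least $2k$ zeros there. Finally, $y(\gamma_0)$ is feasible, so $\|y(\gamma_0)\|^2\le m$. ∎

### 2.2. The zeros of one slack.

Let $L=Q_{\cdot F}M$. Its rows form the identity on $F$ and the matrix $G$ on $B$. The $F$ block of the inequality $Q^2\preceq\kappa Q$ shows that a normalized branch satisfies

$$L^TL=I+G^TG\preceq\kappa M.\tag{2.3}$$

LEMMA 2.2. *Let $\gamma_1,\dots,\gamma_n\ge0$ be zeros of $g_{i,\sigma}$. Let $p$ be a polynomial with $p(0)=1$, of degree at most $n-1$ if $i\in F$ and at most $n-2$ if $i\in B$. Then*

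$$\sigma\Big[L\prod_{j=1}^n(I+\gamma_jM)^{-1}\,p(M)v\Big]_i=1.$$

*Proof.* Put $P_l(x)=\prod_{j\le l}(1+\gamma_jx)^{-1}$. The divided difference of $\gamma\mapsto(1+\gamma x)^{-1}$ at $\gamma_1,\dots,\gamma_l$ is $(-x)^{l-1}P_l(x)$. The corresponding divided differences of $g_{i,\sigma}$ vanish. For $i\in F$, (2.1) therefore shows that $\sigma[M^{l-1}P_l(M)v]_i$ equals $1$ for $l=1$ and $0$ for $2\le l\le n$.

The polynomials $x^{l-1}P_l/P_n$, $1\le l\le n$, form a basis of the polynomials of degree less than $n$. The coefficient of the first one in $p$ is $p(0)=1$. This proves the claim for $i\in F$.

For $l\ge2$, the divided difference of $\gamma\mapsto\gamma(1+\gamma x)^{-1}$ is $(-x)^{l-2}P_l(x)$. For $i\in B$, (2.1) shows that $\sigma[GM^{l-2}P_l(M)v]_i$ equals $1$ for $l=2$ and $0$ for $3\le l\le n$. Now expand $p$ in the basis $x^{l-2}P_l/P_n$, $2\le l\le n$. ∎

Define

$$K=\max\{n\le m:\ T_{n-1}(\xi)<\sqrt m\}=\min\Big\{m,\ \Big\lceil\frac{\operatorname{arccosh}\sqrt m}{\theta}\Big\rceil\Big\}.$$

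For large $m$ and $\kappa$, the second term in the minimum is about $\frac14\sqrt\kappa\log4m$.

THEOREM 2.1. *Let $\operatorname{cond}Q\le\kappa$, $\gamma_0\ge0$, and $\|y(\gamma_0)\|\le\sqrt m$. If a slack has $n\ge1$ zeros in $[\gamma_0,\infty)$, then $n\le m$ and $T_{n-1}(\xi)\le\sqrt m$. If one of these zeros is positive, then $n\le K$.*

*Proof.* We may assume $n\ge2$. Let $\gamma_1$ be the smallest of the zeros. Then $\|y(\gamma_1)\|\le\sqrt m$.

If the slack is bound, let $y'$ be the branch with free set $F'=F\cup\{i\}$ and the other signs unchanged. Then

$$(Q_{F'}+\gamma I)(y'-y)_{F'}=\mu_ie_i.$$

Hence $y_i'-y_i$ is $\mu_i$ times a positive function, and $y'(\gamma_1)=y(\gamma_1)$. So it suffices to treat a free slack.

Shift by $\gamma_1$ and normalize. Choose $p$ of degree $n-1$ with $p(0)=1$ and $|p|\le1/T_{n-1}(\xi)$ on $[1/\kappa,1]$. Lemma 2.2 gives $1\le\sqrt m/T_{n-1}(\xi)$.

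If $\gamma_1>0$, the same argument applies with a smaller $\kappa$, so the inequality is strict. If another zero exceeds $\gamma_1$, then $\|\prod_j(I+\gamma_jM)^{-1}\|<1$, and the inequality is again strict.

Finally, if $n>m$, we could take $p$ proportional to the characteristic polynomial of $M$. Lemma 2.2 would then give $0=1$. ∎

This yields a quantitative form of the eventual constancy theorem [10, Theorem 2.3].

COROLLARY 2.1. *For all but finitely many $\gamma>0$, we have $|r_{\gamma i}|\ne\gamma$ for every $i$. Let $\operatorname{cond}Q\le\kappa$, and let $n\le m$ be maximal with $T_{n-1}(\xi)\le\sqrt m$. Then there is $C>0$, depending on the data, such that $\big||r_{\gamma i}|/\gamma-1\big|\ge C\gamma^n$ for all $i$ and all small $\gamma>0$.*

*Proof.* For $s=s_\gamma$, the quantity $\big||r_{\gamma i}|/\gamma-1\big|$ equals $\min_\sigma g_{i,\sigma}(\gamma)$ if $i\in F$ and $g_{i,\sigma}(\gamma)/\gamma$ if $i\in B$. The slacks of all sign vectors have finitely many zeros in total. This gives the first claim, and it shows that $s_\gamma$ is constant for small $\gamma>0$. Apply Theorem 2.1 to that sign vector with $\gamma_0=0$. ∎

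## 3. The total number of zeros.

Summing Theorem 2.1 over the slacks gives a bound that is too large by a factor $\log m$ when $\kappa$ is fixed. We therefore count the zeros of all slacks together. In this section the branch is normalized.

### 3.1. The order of magnitude.

LEMMA 3.1. *If $\kappa\ge2$, every set $\mathcal I$ of $k\ge1$ slacks satisfies*

$$\sum_{g\in\mathcal I}(n_g-1)_+\le k\sqrt\kappa\,\Big(9+\frac12\log\frac{2m}k\Big)\le18m\sqrt\kappa.\tag{3.1}$$

*If $\kappa\le2$, then $\sum_g(n_g-1)_+\le158(\kappa-1)^2m$.*

*Proof.* The vector $(\gamma+1)y+\mu=d-(Q-I)y$ has derivative

$$h(\gamma)=(Q-I)_{\cdot F}(Q_F+\gamma I)^{-2}Q_Fv.$$

The function $\gamma+1-\sigma[(\gamma+1)y+\mu]_i$ equals $(\gamma+1)g_{i,\sigma}$ for $i\in F$ and $-g_{i,\sigma}$ for $i\in B$. By Rolle's theorem, $1-\sigma h_i$ has at least $n_g-1$ zeros in $[0,\infty)$, where $g=g_{i,\sigma}$. Moreover, $h(\infty)=0$, and for complex $\gamma$,

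$$\|h(\gamma)\|\le\kappa(\kappa-1)\sqrt m\max_{1\le\lambda\le\kappa}|\lambda+\gamma|^{-2}.\tag{3.2}$$

(i) Let $\kappa\le2$, and put $w=\kappa/(2\gamma+\kappa+1)$. For $|w|\le1$, we have $|\lambda+\gamma|\ge1/2$ for all $\lambda\in[1,\kappa]$. Hence $\Phi=\prod_i(1-h_i^2)$ satisfies

$$|\Phi|\le e^{\|h\|^2}\le e^{64(\kappa-1)^2m}.$$

Also $\Phi=1$ at $w=0$, and every $\gamma\ge0$ has $|w|\le2/3$. By Jensen's inequality, $\Phi$ has at most $64(\kappa-1)^2m/\log(3/2)$ zeros with $\gamma\ge0$.

(ii) Let $\kappa\ge2$, and substitute $\gamma=(\kappa-\eta^2)/(\eta^2-1)$. Then $\gamma\in[0,\infty)$ corresponds to $\eta\in(1,\sqrt\kappa]$, and $\gamma=\infty$ corresponds to $\eta=1$. With $\alpha=(\lambda-1)/(\kappa-1)\in[0,1]$,

$$\lambda+\gamma=(\kappa-1)\,\frac{\eta\,(\alpha\eta+(1-\alpha)/\eta)}{\eta^2-1}.$$

On the half-plane $\operatorname{Re}\eta\ge1/2$, we have

$$\operatorname{Re}\big(\alpha\eta+(1-\alpha)/\eta\big)\ge\frac1{8|\eta|^2},\qquad|\eta^2-1|\le5|\eta|^2.$$

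So $|\lambda+\gamma|^{-1}\le5|2\eta|^3/(\kappa-1)$, and (3.2) gives $\|h\|\le50\sqrt m\,|2\eta|^6$. Put

$$\Phi(\eta)=\prod_{g_{i,\sigma}\in\mathcal I}\frac{1-\sigma h_i}{(2\eta)^6}.$$

Each index $i$ occurs at most twice. The arithmetic-geometric mean and Cauchy–Schwarz inequalities give

$$|\Phi|\le\big(1+50\sqrt{2m/k}\big)^k\le\big(51\sqrt{2m/k}\big)^k\tag{3.3}$$

on the half-plane, while $\Phi(1)=64^{-k}$.

For each zero $\eta_j\in(1,\sqrt\kappa]$, divide $\Phi$ by $(\eta-\eta_j)/(\eta-1+\eta_j)$. This factor has modulus $1$ on the boundary, so (3.3) persists by the maximum principle. At $\eta=1$ its modulus is $1-1/\eta_j\le e^{-1/\sqrt\kappa}$. Hence there are at most $k\sqrt\kappa\log(3264\sqrt{2m/k})$ such zeros. This proves the first inequality in (3.1). The second follows from $k\le2m$. ∎

THEOREM 3.1. *There is an absolute constant $C$ such that $R(m,\kappa)\le Cm\min\{m,\rho\}$.*

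*Proof.* By Lemma 2.1 and the bound $n_g\le m$, we have $R(m,\kappa)\le m^2$. Since $\lfloor n/2\rfloor\le(n-1)_+$, Lemma 3.1 also applies. It remains to note that $\rho$ is of order $(\kappa-1)^2$ for $\kappa\le2$ and of order $\sqrt\kappa$ for $\kappa\ge2$. ∎

### 3.2. The asymptotic constant.

Let $c_*$ be the positive number for which the problem

$$\varphi'(t)=\sqrt{\varphi(t)^2+(c_*-t)_+},\qquad\varphi(0)=0,\qquad\varphi(c_*)=1/\sqrt2\tag{3.4}$$

has a solution. To see that $c_*$ exists and is unique, replace it by a parameter $c$ and solve the initial value problem. The value $\varphi(c)$ is continuous and strictly increasing in $c$, and it ranges over $(0,\infty)$. Numerical integration gives $c_*\approx0.90$; the proofs do not use this value.

The function $\varphi'$ is positive and locally Lipschitz. For $t\ge c_*$, we have $\varphi(t)^2=\frac12e^{2(t-c_*)}$.

Put $\tau=2/\sqrt\kappa$ and $J=\kappa M$, so that $I\preceq J\preceq\kappa I$. Let $\mathcal K_k=\operatorname{span}\{Jv,\dots,J^kv\}$, with $\mathcal K_0=\{0\}$, and define

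$$\begin{aligned}f_k&=\min\{\|x\|^2:\ x\in v+\mathcal K_k\},\\e_k&=\min\{x^T(J-I)x:\ x\in v+\mathcal K_k,\ \|x\|\le\|v\|\},\\b_k&=f_k+\min\{|B|,e_k\}.\end{aligned}$$

We first bound the sum of the $b_k$. We then show that $b_k$ controls the number of slacks with about $k$ or more zeros.

LEMMA 3.2. *For fixed $U>c_*$ and $\kappa\to\infty$,*

$$\tau\sum_{0\le k\le U/\tau}b_k\le(c_*+O(\tau))\,m,$$

*where the implied constant depends only on $U$.*

*Proof.* For $j\ge1$, let $v_j$ be the orthogonal projection of $v$ on $\mathcal K_j\cap\mathcal K_{j-1}^\perp$, and let $\omega_j=\|v_j\|^2$. Since $J$ is invertible, $v=\sum v_j$. Hence $f_k=\sum_{j>k}\omega_j$.

We have $v_j^TJv_l=0$ for $|j-l|\ge2$, and $v_j^TJv=0$ for $j\ge2$. With $a_j=-v_j^TJv_{j+1}$, it follows that every $x=\sum\phi_jv_j$ satisfies

$$x^TJx=\phi_1^2\,v^TJv+\sum_{j\ge1}a_j(\phi_{j+1}-\phi_j)^2.\tag{3.5}$$

Taking $\phi_j=(-1)^j\chi_j$ and using $J\preceq\kappa I$, we obtain for every real sequence $\chi$

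$$\sum_ja_j(\chi_j+\chi_{j+1})^2\le\kappa\sum_j\omega_j\chi_j^2.\tag{3.6}$$

Put $t_j=(j-1)\tau$ and $X=\sum_j\omega_j(c_*-t_j)_+\le c_*m$. By (2.2), $b_k\le|B|+f_k\le m-\sum_{j\le k}\omega_j$. Therefore

$$\tau\sum_{k\tau<c_*}b_k\le c_*m-X+O(m\tau).\tag{3.7}$$

Now fix $k$ with $c_*\le k\tau\le U$. Let $\chi_j=\varphi'(t_j)$ for $j\le k$ and $\chi_j=0$ for $j>k$. Define

$$\phi_1=0,\qquad\phi_{j+1}=\phi_j+\frac\tau2(\chi_j+\chi_{j+1}).$$

The sequence $\phi_j$ is nondecreasing and is constant for $j>k$. For $j\le k+1$ it equals $\varphi(t_j)+O(\tau)$. Thus, with $x=\sum\phi_jv_j$, the vector $x/\phi_{k+1}$ is admissible in the definition of $e_k$.

By (3.5) and (3.6), $x^TJx\le\sum_{j\le k}\omega_j\chi_j^2$. Also $\|x\|^2=\sum_{j\le k}\omega_j\phi_j^2+\phi_{k+1}^2f_k$. Subtracting and using (3.4), we get

$$\phi_{k+1}^2(e_k+f_k)\le\sum_{j\le k}\omega_j(\chi_j^2-\phi_j^2)\le X+O(m\tau).$$

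Hence $b_k\le2e^{-2(k\tau-c_*)}X+O(m\tau)$, and so

$$\tau\sum_{c_*\le k\tau\le U}b_k\le X+O(m\tau).$$

Adding this to (3.7) cancels $X$ and proves the lemma. ∎

LEMMA 3.3. *Fix $U,\Lambda>0$ and $\delta\in(0,1)$, and put $q=\lceil\delta/\tau\rceil$. Let $N_n$ be the number of slacks with at least $n$ zeros in $[0,\Lambda]$. For $0\le k\le U/\tau$,*

$$N_{k+2q+2}\le(1-\delta)^{-2}b_k+O(m/\kappa),$$

*where the implied constant depends only on $U$, $\Lambda$, and $\delta$.*

*Proof.* Let $\Pi$ be the Fejér polynomial of degree $q$, defined by

$$\Pi(\kappa\sin^2\alpha)=\frac{\sin^2((q+1)\alpha)}{(q+1)^2\sin^2\alpha}.$$

Then $\Pi(0)=1$. On $[0,\kappa]$ we have $0\le\Pi(\lambda)\le1$ and $\lambda\Pi(\lambda)\le4/\delta^2$.

Take $x\in v+\mathcal K_k$ with $\|x\|\le\sqrt m$, and put $z=\Pi(J)^2x$ and $n=k+2q+2$. Then $\|J^{3/2}z\|\le8\sqrt m/\delta^3$. Moreover, $z=p(M)v$ with $p(0)=1$ and $\deg p\le n-2$.

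Suppose $g_{i,\sigma}$ has zeros $\gamma_1,\dots,\gamma_n\in[0,\Lambda]$. Let $Z_1,\dots,Z_n$ be independent exponential random variables of mean $1$. For $\lambda>0$,

$$1-\prod_j(1+\gamma_j\lambda)^{-1}=\int_0^\infty\lambda e^{-t\lambda}\Pr\Big(\sum_j\gamma_jZ_j>t\Big)\,dt.$$

The probability is at most $\psi(t)=\Pr(\Lambda\sum_jZ_j>t)$. This function does not depend on the slack, and its integral is $n\Lambda$. Lemma 2.2 gives

$$|1-\sigma[Lz]_i|\le E_i:=\int_0^\infty\big|[LMe^{-tM}z]_i\big|\,\psi(t)\,dt.$$

By Minkowski's inequality and (2.3),

$$\|E\|\le n\Lambda\kappa^{-1}\|J^{3/2}z\|=O\big(\sqrt{m/\kappa}\big).$$

So only $O(m/\kappa)$ indices have $E_i>\delta$. Each remaining index carries at most one slack counted by $N_n$, and if it does, then $|[Lz]_i|\ge1-\delta$.

For the free slacks, choose $x$ attaining $f_k$ and use $\|z\|^2\le f_k$. For the bound slacks, choose $x$ attaining $e_k$ and use $\|Gz\|^2\le z^T(J-I)z\le e_k$, which follows from (2.3). Since there are only $|B|$ bound slacks, the lemma follows. ∎

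THEOREM 3.2. *As $\kappa\to\infty$, uniformly in $m$, we have $R(m,\kappa)\le(c_*/4+o(1))\,m\sqrt\kappa$.*

*Proof.* Fix $\delta\in(0,1)$ and large $U$ and $\Lambda$. We estimate $\frac\tau m\sum_gn_g$ as $\kappa\to\infty$.

By Lemma 3.1, applied after a shift by $\Lambda$, the zeros beyond $\Lambda$ contribute $O(\Lambda^{-1/2})+o(1)$. The other zeros number $\sum_{n\ge1}N_n$, and we split this sum into three parts.

(i) The terms with $n\le2q+1$ contribute at most $4\delta+o(1)$, since $N_n\le2m$.

(ii) The terms with $2q+2\le n\le U/\tau$ contribute at most $(1-\delta)^{-2}c_*+o(1)$, by Lemmas 3.2 and 3.3.

(iii) The remaining terms have sum at most $\sum_{g\in\mathcal I}n_g$, where $\mathcal I=\{g:n_g>U/\tau\}$. The second bound in (3.1) gives $|\mathcal I|\le40m/U$. The first bound then shows that the contribution is $O(U^{-1}\log U)$.

Letting $\delta\to0$ and $U,\Lambda\to\infty$, we get $\sum_gn_g\le(c_*/2+o(1))m\sqrt\kappa$. Lemma 2.1 completes the proof. ∎

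## 4. Worst-case problems.

We start from slacks with zeros of high multiplicity at the origin. A small perturbation then splits these zeros so that different slacks are negative on disjoint intervals.

### 4.1. A problem generator.

In this section, $J$ is a symmetric $N\times N$ matrix with $I\preceq J\preceq\kappa I$, and $u$ is a vector such that $u,Ju,\dots,J^{N-1}u$ are linearly independent. Put

$$Y(\gamma)=(I+\gamma J/\kappa)^{-1}u.$$

Suppose that $\ell^TY(\gamma)=1+c\gamma^k+O(\gamma^{k+1})$ with $1\le k\le N$. We call $\ell$ a *free row of order $k$* if $c<0$, and a *bound row of order $k$* if $c>0$. If $c=0$ and $k<N$, an arbitrarily small change of $\ell$ makes it a row of order $k$ of either kind, because $u,\dots,J^ku$ are independent.

LEMMA 4.1. *Let $\ell_1,\dots,\ell_n$, $n\ge1$, be free rows, and let $\ell_{n+1},\dots,\ell_{n+n'}$ be bound rows. Let $k_i$ be the order of $\ell_i$ and $c_i$ its coefficient. Assume that*

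$$\sum_{i\le n}\ell_i\ell_i^T\prec I,\qquad\|u\|^2+n'<m,$$

*and that one of the following holds:*

(a) *$n'=0$, $N\ge2$, and $n+N\le m+1$;*

(b) *$n+n'+N\le m$ and $\sum_{i>n}\ell_i\ell_i^T\prec(I-J/\kappa)(J-I)$.*

*Let $\pi_i$ be monic polynomials of degree $k_i$, and let $U>0$. For all small $\epsilon>0$, there are a problem with $m$ variables and $I\preceq Q\preceq\kappa I$, and a sign vector $s$, such that uniformly for $0\le t\le U$,*

$$g_{i,1}(\epsilon t)=\begin{cases}|c_i|\,\epsilon^{k_i}\,(\pi_i(t)+O(\epsilon)),&i\le n,\\\epsilon^{k_i+2}+c_i\,\epsilon^{k_i+1}\,t\,(\pi_i(t)+O(\epsilon)),&n<i\le n+n',\end{cases}\tag{4.1}$$

*while all other slacks are positive on $[0,\epsilon U]$. In particular, some nondegenerate problem of this kind has at least $\sum_i\lfloor k_i/2\rfloor$ returns to $s_0$.*

*Proof.* Write $\pi_i(t)=\sum_j\pi_{ij}t^j$. Change $\ell_i$ by the shortest vector that adds $c_i\pi_{ij}\epsilon^{k_i-j}$ to $\ell_i^T(-J/\kappa)^ju$ for each $0\le j<k_i$. The change is $O(\epsilon)$, so the strict inequalities persist. We now have

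$$\ell_i^TY(\epsilon t)=1+c_i\epsilon^{k_i}(\pi_i(t)+O(\epsilon)).\tag{4.2}$$

In case (a), also multiply $u$ by $\alpha$ and divide the rows by $\alpha$, where $\alpha^2<1$ is the largest eigenvalue of $\sum\ell_i\ell_i^T$. This preserves (4.2) and decreases $\|u\|$.

In both cases, $S=I-\sum_{i\le n}\ell_i\ell_i^T$ is now positive semidefinite, of rank at most $f=m-n-n'\ge1$. Choose an $f\times N$ matrix $V$ with $V^TV=S$. After multiplying $V$ on the left by an orthogonal matrix, we may assume that $Vu$ is a nonnegative multiple of $\mathbf 1$. Since

$$\|Vu\|^2=\|u\|^2-n+O(\epsilon),$$

the entries of $Vu$ stay below a fixed number less than $1$. Hence $\|VY(\gamma)\|_\infty<1$ on $[0,\epsilon U]$.

Let $B=\{n+1,\dots,n+n'\}$, and let $F$ be its complement. Let $P$ have the rows $\ell_1^T,\dots,\ell_n^T$ followed by those of $V$, so that $P^TP=I$. Define

$$M=P(J/\kappa)P^T+I-PP^T,\qquad Q_F=M^{-1},\qquad v=Pu.$$

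Then $I\preceq Q_F\preceq\kappa I$ and $(I+\gamma M)^{-1}v=PY(\gamma)$.

If $n'>0$, let $G$ have the rows $\ell_i^TP^T$, $i\in B$, and put $Q_{BF}=GQ_F$. Condition (b) gives $G^TG\preceq(I-M)(\kappa M-I)$, that is,

$$Q_{FB}Q_{BF}\preceq(Q_F-I)(\kappa I-Q_F).$$

We complete $Q$ by Krein's extension (see [3]). Put $C_F=(2Q_F-(\kappa+1)I)/(\kappa-1)$ and $W=(I-C_F^2)^{1/2}$. The last inequality gives $2Q_{BF}/(\kappa-1)=ZW$ for some $Z$ with $\|Z\|\le1$. The matrix

$$C=\begin{pmatrix}I&0\\0&Z\end{pmatrix}\begin{pmatrix}C_F&W\\W&-C_F\end{pmatrix}\begin{pmatrix}I&0\\0&Z^T\end{pmatrix}$$

is a contraction, because its middle factor is orthogonal. So $Q=\frac12((\kappa+1)I+(\kappa-1)C)$ has the prescribed blocks and satisfies $I\preceq Q\preceq\kappa I$.

Finally, take $s_F=0$ and $s_B=-\mathbf 1$. Choose $d$ so that $y_F(0)=v$ and $\mu_i(0)=\epsilon^{k_i+2}$ for $i\in B$. Then (4.1) follows from (2.1) and (4.2). The slacks $g_{i,-1}$, $i\le n$, are close to $2$, and those coming from $V$ are positive.

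For the last claim, put $R=\sum\lfloor k_i/2\rfloor$. Partition $\{1,\dots,R\}$ into sets $A_i$ of size $\lfloor k_i/2\rfloor$, and take

$$\pi_i(t)=(t+1)^{k_i\bmod2}\prod_{l\in A_i}\big((t-2l)^2-\tfrac14\big),\qquad U=2R+1.\tag{4.3}$$

All slacks are positive on $[0,\epsilon]$, so the problem is nondegenerate and $s=s_0$. They are also positive at the odd multiples of $\epsilon$ up to $\epsilon U$. At each of $2\epsilon,4\epsilon,\dots,2R\epsilon$, one slack is negative. ∎

### 4.2. The threshold and the order of magnitude.

LEMMA 4.2. *If $k\ge2$, $n\ge1$, $n+k\le m+1$, and $nT_{k-1}(\xi)^2<m$, then the hypotheses of Lemma 4.1 can be met with $n$ free rows of order $k$.*

*Proof.* Let $N=k$ and $J=\kappa\operatorname{diag}(\nu_1,\dots,\nu_k)$. Here the $\nu_j$ are the extreme points of the Chebyshev polynomial of degree $k-1$ transplanted to $[1/\kappa,1]$.

Let $\alpha_j$ be the values at $0$ of the Lagrange basis polynomials for these nodes. Thus $p(0)=\sum\alpha_jp(\nu_j)$ whenever $\deg p<k$. The $\alpha_j$ are nonzero and alternate in sign, so $\sum|\alpha_j|=T:=T_{k-1}(\xi)$.

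Choose $a>0$ with $nT<a^2<m/T$, and put

$$u_j=a|\alpha_j|^{1/2},\qquad\ell_j=\alpha_j/u_j.$$

Then $\|u\|^2=a^2T<m$ and $n\|\ell\|^2=nT/a^2<1$. The function $1-\ell^TY(\gamma)$ has a $k$-fold zero at $0$, has denominator $\prod_j(1+\gamma\nu_j)$, and tends to $1$ at infinity. It therefore equals $\prod_j\gamma\nu_j/(1+\gamma\nu_j)$, so $\ell$ is a free row of order $k$. Take $n$ copies of $\ell$ and use case (a). ∎

COROLLARY 4.1. *The bound $K$ in Theorem 2.1 is attained for all $m\ge2$ and $\kappa>1$.*

*Proof.* If $K=1$, take $Q=I$, $d=(2,0,\dots,0)^T$, $s=0$, and $\gamma_0=1$. Otherwise use Lemmas 4.1 and 4.2 with $n=1$, $k=K$, and a polynomial $\pi_1$ with $K$ simple roots in $(0,U)$. The slack $g_{1,1}$ changes sign $K$ times, and the branch is feasible at the first of these zeros. ∎

THEOREM 4.1. *Let $m\ge2$ and $\kappa>1$. If $\kappa\le(\sqrt m+1)/(\sqrt m-1)$, then $R(m,\kappa)=0$. Otherwise,*

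$$C_1\,m\min\{m,\rho\}\le R(m,\kappa)\le C_2\,m\min\{m,\rho\},$$

*with absolute positive constants $C_1$ and $C_2$. The lower bound is attained at the optimal sign vector of a nondegenerate problem.*

*Proof.* By Lemma 2.1, a return requires a slack with two positive zeros at or beyond a feasible point. Theorem 2.1 then gives $\xi<\sqrt m$, which is equivalent to $\kappa>(\sqrt m+1)/(\sqrt m-1)$. Assume from now on that this holds.

The upper bound is Theorem 3.1. Under the conditions of Lemma 4.2, Lemma 4.1 gives $n\lfloor k/2\rfloor$ returns. The choice $n=1$, $k=2$ gives one return, which suffices for $m\le3$. For $m\ge4$ there are two cases.

(i) If $\theta\ge1/2$, take $k=2$ and $n=\lceil m/\xi^2\rceil-1\ge m/(2\xi^2)$. Here $\xi^{-2}\ge e^{-2\theta}\ge\rho/8$.

(ii) If $\theta<1/2$, take $n=\lfloor m/3\rfloor$ and $k=\min\{\lfloor1/\theta\rfloor,\lfloor m/2\rfloor\}\ge2$. Then $T_{k-1}(\xi)^2\le\cosh^21<3$. Since $\rho\le2/\theta$, we have $k\ge\frac14\min\{m,\rho\}$. ∎

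### 4.3. Attaining the constant.

The next construction makes Lemma 3.2 asymptotically tight. It uses both free and bound rows.

THEOREM 4.2. *If $\kappa\to\infty$ and $\kappa/m^2\to0$, then*

$$R(m,\kappa)=(c_*/4+o(1))\,m\sqrt\kappa.$$

*The same asymptotic formula holds if only returns to the optimal sign vectors of nondegenerate problems are counted.*

*Proof.* The upper bound is Theorem 3.2. We prove the lower bound in four steps.

(i) *A continuous profile.* With $\varphi$ from (3.4) and a constant $A_0>0$, put for $t>0$

$$A(t)=A_0\exp\Big(-\int_0^t\frac\varphi{\varphi'}\Big),\qquad\omega=\frac A{\varphi'},\qquad D=\frac A\varphi.$$

Differentiation gives

$$D'=-\omega-D^2/\omega,\qquad(A\varphi)'=(c_*-t)_+\,\omega.\tag{4.4}$$

For $t\ge c_*$, we have $\omega=D=D(c_*)e^{-2(t-c_*)}$.

Let $\bar\omega=\omega$ on $(0,c_*)$ and $\bar\omega=2\omega$ on $[c_*,\infty)$. Choose $A_0$ so that

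$$\int_0^\infty\bar\omega=\int_0^{c_*}\omega+D(c_*)=1.$$

By (4.4), $\int_0^{c_*}(c_*-t)\,\omega=D(c_*)\varphi(c_*)^2=D(c_*)/2$. Hence

$$\int_0^\infty t\,\bar\omega\,dt=c_*\int_0^{c_*}\omega-\frac{D(c_*)}2+\Big(c_*+\frac12\Big)D(c_*)=c_*.\tag{4.5}$$

(ii) *The matrix.* Fix a small $\delta>0$ and a large $U$. Put

$$\eta=\frac2{\sqrt{(1-\delta)\kappa}},\qquad N=\lfloor U/\eta\rfloor,\qquad t_j=\delta+j\eta,$$

$$a_j=\frac{m\,\omega(t_j)}\eta,\qquad D_j=mD(t_j),\qquad w_j=\frac2\kappa(a_{j-1}+a_j).$$

All $o(1)$ terms below are uniform in $j\le N$. In particular,

$$w_j=(1-\delta+o(1))\,m\eta\,\omega(t_j).$$

For $x\in\mathbb R^N$, let $\phi_0=0$ and $\phi_j=\phi_j(x)=x_j/\sqrt{w_j}$. Define $J$ and $u$ by

$$x^TJx=\sum_{j=0}^{N-1}a_j(\phi_{j+1}-\phi_j)^2,\qquad u_j=\sqrt{w_j}.$$

The inequality $(\phi_{j+1}-\phi_j)^2\le2\phi_{j+1}^2+2\phi_j^2$ gives $J\preceq\kappa I$. Since $\phi_0=0$, equality forces $x=0$. Thus $J\prec\kappa I$.

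The matrix $J$ is irreducible tridiagonal, and $Ju$ is a nonzero multiple of the first unit vector. So $u,\dots,J^{N-1}u$ are independent. For $l\ge1$, the vector $J^lu$ is supported on the first $l$ coordinates.

For large $\kappa$ we have $a_j>D_j$. Put

$$\beta_j=\frac{D_j^2}{a_j-D_j},\qquad\psi_j(x)=\frac{a_j\phi_j-(a_j-D_j)\phi_{j+1}}{D_j}.$$

Expansion verifies the identity

$$a_j(\phi_{j+1}-\phi_j)^2=D_j\phi_{j+1}^2-(D_j+\beta_j)\phi_j^2+\beta_j\psi_j^2.$$

Summing over $j$ gives

$$x^TJx=\sum_{j=1}^{N-1}(D_{j-1}-D_j-\beta_j)\phi_j^2+D_{N-1}\phi_N^2+\sum_{j=0}^{N-1}\beta_j\psi_j^2.$$

Here $\beta_j=(1+o(1))\,m\eta\,D(t_j)^2/\omega(t_j)$. By (4.4),

$$D_{j-1}-D_j-\beta_j=(1+o(1))\,m\eta\,\omega(t_j)>w_j.$$

Also $D_{N-1}>w_N$. Consequently

$$x^T(J-I)x>\sum_j\beta_j\psi_j(x)^2\qquad(x\ne0).\tag{4.6}$$

In particular, $J\succ I$.

(iii) *The rows.* For $3\le j\le N-1$, let $n_j=\lceil w_j\rceil-1$. Take $n_j$ copies of the functional $\phi_j$ as free rows. If $t_j\ge c_*$, also take $n_j$ copies of

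$$\tilde\psi_j(x)=\psi_j\big((I-J/\kappa)x\big)$$

as bound rows.

Since $n_j<w_j$, the free rows satisfy $\sum\ell_i\ell_i^T\prec I$. For $t_j\ge c_*$ we have $D=\omega$, so $\beta_j>w_j>n_j$. Applying (4.6) to $(I-J/\kappa)x$, we obtain for $x\ne0$

$$\sum_{t_j\ge c_*}n_j\tilde\psi_j(x)^2<x^T(I-J/\kappa)^2(J-I)x\le x^T(I-J/\kappa)(J-I)x.$$

Both $\phi_j$ and $\tilde\psi_j$ take the value $1$ at $u$ and vanish at $J^lu$ for $1\le l\le j-2$. Hence both equal $1+O(\gamma^{j-1})$ at $Y(\gamma)$. An arbitrarily small change turns them into rows of order $j-2$ of the required kind, and it preserves the strict inequalities.

(iv) *The count.* Let $n$ and $n'$ be the numbers of free and bound rows. Comparing Riemann sums with $\int\bar\omega=1$, we get

$$n+n'\le\|u\|^2+n'\le(1-\delta+o(1))\,m.$$

Also $N=O(\sqrt\kappa)=o(m)$. So Lemma 4.1 applies, with case (b).

Since $m\eta\to\infty$, we have $n_j=(1+o(1))w_j$. Each row with index $j$ contributes $\lfloor(j-2)/2\rfloor$ returns, and $j=(t_j-\delta)/\eta$. The number of returns is therefore at least

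$$(1-\delta+o(1))\,\frac m{2\eta}\int_\delta^{U+\delta}(t-\delta)\,\bar\omega(t)\,dt,$$

where $1/(2\eta)=\frac14\sqrt{(1-\delta)\kappa}$. Let $\delta\to0$ and $U\to\infty$, and use (4.5). ∎

## 5. Summary and concluding remarks.

We have determined how often the Huber continuation path can return to one sign vector. The threshold for the first return is exact, and the order of growth is known for all $m\ge2$ and $\kappa>1$. The leading constant, $c_*/4\approx0.224$, is known when $\kappa\to\infty$ and $\kappa=o(m^2)$. We have not determined the leading constant for bounded $\kappa$, or when $\kappa$ is of order $m^2$ or larger.

For nondegenerate problems, these results describe the set on which the stopping test of [10] succeeds. That set is always an interval if $\kappa\le(\sqrt m+1)/(\sqrt m-1)$. In the range of Theorem 4.2, it can consist of about $0.224\,m\sqrt\kappa$ separate intervals, and no more. The results do not estimate the number of distinct sign vectors on the path or the number of Newton steps.

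Finally, the dependence on $\kappa$ requires bounds that stay away from the origin. With the constraints $y\ge0$, order $m^2$ returns occur for every $\kappa>1$. To see this, take $N=\lfloor m/2\rfloor$, any $J$ and $u$ as in section 4.1, and $m-N$ polynomials of degree $N-1$ of the form (4.3). Define rows by

$$\ell_i^T(-J/\kappa)^ju=\pi_{ij}\,\epsilon^{N-j},\qquad0\le j<N.$$

These rows are $O(\epsilon)$, and $\ell_i^TY(\epsilon t)=\epsilon^N(\pi_i(t)+O(\epsilon))$. Complete them by a matrix $V$ as in Lemma 4.1. The entries of $VY(\epsilon t)$ are positive, so the path returns at least $(m-N)\lfloor(N-1)/2\rfloor$ times to the interior of the orthant.
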